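\documentclass[11pt]{amsart}
\usepackage[margin=1.0in]{geometry}
\usepackage{amssymb}
\usepackage{tcolorbox}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\B}{\mathcal B}
\newcommand{\one}{\mathbf 1}

\title{The Minimax Regret of Feldman's Bandit with $k$ Arbitrary Arms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the $k$-armed bandit in which the player is told the $k$ distributions but not which arm carries which. Optimal strategies are classical when all arms but one are alike. For a general list, the player can also learn about one arm by identifying the others. We prove that this is worth at most a constant factor when the best arm is unique: for arbitrary distributions, the long-run minimax regret equals, up to a universal constant, the value of an optimal stopping problem for a single arm. This order is attained by a player who tests one arm at a time and forgets everything when she switches. For every list and every horizon $T$, the minimax regret is $T$ times the difference between the best mean and a Gittins index, up to a factor $O(\min\{m,\log^2k\})$, where $m$ counts the distinguishable near-optimal arms. The lower bounds follow a chain of relabelings of the arms and need no assumption on likelihood ratios.
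\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

In a \emph{multi-armed bandit}, a \emph{player} repeatedly chooses one of several sources of random rewards (\emph{arms}) and sees only what the chosen arm produces. Her \emph{regret} is the expected reward she loses by not using the best arm throughout. To ask how hard one particular bandit is, we may tell her everything about it except the labels of the arms.

Kobzar and Kohn \cite{KK} answered this question for two Bernoulli arms whose means add up to one. They proved that a myopic player is minimax optimal over the two labelings, and they used the heat equation to compute her regret in every regime of a vanishing gap. Their model is a case of Feldman's bandit \cite{Feldman}, which has two arbitrary known distributions. Rodman \cite{Rodman} extended Feldman's myopic solution to $k$ arms of which $k-1$ are alike. In these models a single likelihood ratio for each arm determines the posterior.

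We remove the restriction on the list. Let $P_1,\dots,P_k$, $k\ge2$, be arbitrary distributions on a common space of observations. An observation determines a reward and may contain other information. The reward has finite mean $\mu_i$ under $P_i$. We call $i$ a \emph{type}, and $\Delta_i=\max_l\mu_l-\mu_i$ its \emph{gap}.

\begin{tcolorbox}
\emph{Feldman's bandit with $k$ arms.} The player knows $P_1,\dots,P_k$ and $T$. An adversary secretly chooses a permutation $\sigma$ and gives type $i$ to arm $\sigma(i)$. In each of $T$ rounds:
\begin{enumerate}
\item The player chooses an arm, using her past observations and private randomness.
\item She receives a fresh observation from the distribution of that arm.
\end{enumerate}
\end{tcolorbox}

Let $N_i$ be the number of pulls of the arm of type $i$. The \emph{minimax regret}\footnote{This quantity is called pseudoregret in \cite{KK}.} is
\begin{equation}\label{eq:minimax}
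R_T^*:=\inf_p\max_\sigma\sum_i\Delta_i\,\E_{p,\sigma}N_i ,
\end{equation}
where $p$ ranges over the player's strategies. Any algorithm that treats the names of the arms symmetrically has regret at least $R_T^*$ on this list, whatever it knows in advance.

The difficulty in \eqref{eq:minimax} is \emph{elimination}. Suppose the gaps are tiny, each type $i\ge2$ always emits the signal $i$ along with its reward, and the best type emits a uniform signal in $\{2,\dots,k\}$. One signal from one arm says nothing about whether that arm is best. One signal from each arm produces exactly one repetition, which leaves two candidates out of $k$. Thus the other arms can change the odds on a given arm by an unbounded factor. In this example, a second pull of the given arm is about as useful. We prove that a constant factor more pulls always suffices. It follows that the following player, who makes no use of elimination, is nearly optimal.

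A \emph{test} is a possibly randomized stopping time $\tau\in\{1,2,\dots,\infty\}$ for the observations of one arm. Stopping means rejecting the arm.

\begin{tcolorbox}
\emph{Restart player} for the test $\tau$. Choose an arm uniformly at random and pull it until $\tau$ stops. Then discard all observations and begin again.
\end{tcolorbox}

Our main contributions are as follows. The constants depend on neither $k$, $T$, nor the distributions.
\begin{enumerate}
\item If a strategy spends a constant fraction of its time on one type, then some restart player pulls \emph{each} type at most a constant times as often (Theorem \ref{thm:test}).
\item With a unique best arm, the long-run minimax regret is within a constant factor of the value $V$ of a one-armed stopping problem (Theorem \ref{thm:unique}).
\end{enumerate}
The same reduction gives two further results.
\begin{enumerate}
\item For every list and horizon, a Gittins index determines $R_T^*$ up to a factor $O(\min\{m,\log^2k\})$, where $m$ counts the distinguishable near-optimal types (Theorem \ref{thm:all}).
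\item The numbers of samples that must be taken from the other arms to locate a given type are determined, up to a constant, by one-armed tests (Corollary \ref{cor:ident}).
\end{enumerate}
We do not obtain sharp constants, and we do not know whether the factor $\min\{m,\log^2k\}$ can be removed.

Our method is as follows. If no good test exists, duality gives a mixture of inferior types that imitates the best one, even over several independent repetitions. We can then exchange the label of the best arm with that of an arm it resembles, and the player does not notice until she has pulled one of the two many times. Half of the time that arm is the inferior one. A single exchange proves little, since elimination may have pointed her to this very pair. We therefore follow a chain of exchanges. At its far end, the heavily pulled type is almost independent of the data, so a typical inferior type must be pulled heavily.

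Section \ref{sec:notation} fixes notation and Section \ref{sec:main} states the results. Section \ref{sec:existing} compares them with earlier work, and Section \ref{sec:conclusion} concludes. The longer proofs are in the appendices.

\section{Notation}\label{sec:notation}

For a test, $\Prob_i$ and $\E_i$ refer to i.i.d.\ observations from $P_i$. For a strategy, $\Prob$ and $\E$ refer to a uniformly random $\sigma$, and
\[
a_i:=\E N_i .
\]
Thus $\sum_ia_i=T$, every $a_i$ is positive, and the worst-case regret of the strategy is at least $\sum_i\Delta_ia_i$.

Let $f_i$ be the density of $P_i$ with respect to a common measure $\lambda$, and let $h_{ij}:=-\log\int\sqrt{f_if_j}\,d\lambda\in[0,\infty]$. We write $\|P-Q\|=\sup_A|P(A)-Q(A)|$ for total variation distance. The letters $c$ and $C$ denote positive universal constants, which may change from line to line.

\section{Main results}\label{sec:main}

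\subsection{The one-armed problem}
Define
\begin{equation}\label{eq:W}
W_T:=T\inf_{1\le\tau\le T}\frac{\sum_i\Delta_i\E_i\tau}{\sum_i\E_i\tau}.
\end{equation}
Then $\max_i\mu_i-W_T/T$ is the finite-horizon Gittins index \cite{BJK,Gittins} of an arm whose type is uniform on the list. If type $1$ is the unique best type, define also
\begin{equation}\label{eq:V}
V:=\inf_\tau\frac{\sum_{i\ge2}\Delta_i\E_i\tau}{\Prob_1(\tau=\infty)}.
\end{equation}

\begin{lemma}\label{lem:restart}
If $\tau\le T$, the restart player pulls type $i$ at most $2T\,\E_i\tau/\sum_l\E_l\tau$ times in expectation, under every labeling. Hence $R_T^*\le2W_T$. With a unique best type, $R_T^*\le V$ for every $T$.
\end{lemma}

\begin{proof}
The episodes are i.i.d., and each contains $\E_i\tau/k$ pulls of type $i$ on average. If $\tau\le T$, the episodes begun by round $T$ have total length at most $2T$. By Wald's identity their expected number is at most $2Tk/\sum_l\E_l\tau$, and a second use of the identity gives the first claim. For a general $\tau$, the expected number of episodes is at most $k/\Prob_1(\tau=\infty)$, which gives the last claim.
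\end{proof}

The value $W_T$ is found by backward induction on one arm. For a charge $g$ and a string $y$ of $n$ observations, let $u_T=0$ and
\[
u_n(y)=\min\Big\{0,\ \sum_i(\Delta_i-g)\prod_{l\le n}f_i(y_l)+\int u_{n+1}(y,x)\,\lambda(dx)\Big\}.
\]
Then $W_T/T$ is the largest $g$ for which $u_0=0$. For Bernoulli arms, $u_n$ depends only on the number of successes. The recursion is then an obstacle problem for a discrete heat equation in one space variable, however large $k$ is.

\subsection{From an arbitrary player to a test}
The following theorem is the central result.

\begin{theorem}\label{thm:test}
For every list, every strategy with horizon $T$, and every type $j$, there is a test $\tau$ such that
\[
\Prob_j(\tau=\infty)\ge\frac12
\qquad\text{and}\qquad
\min\{T,\E_i\tau\}\le CT\,\frac{a_i}{a_j}\quad\text{for all }i.
\]
\end{theorem}

By Lemma \ref{lem:restart}, the restart player for $\min(\tau,T)$ pulls each type $i$ at most $4CTa_i/a_j$ times in expectation. This is $O(a_i)$ when $a_j$ is a constant fraction of $T$.

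The proof rests on three lemmas. Fix a small $q>0$. Let $\B$ be a set of types other than $j$, and give each $i\in\B$ a threshold $t_i\in\{1,2,4,\dots\}$. By repeating the given strategy, we will obtain one with a finite horizon $n_*$ such that
\begin{equation}\label{eq:H}
\Prob\big(N_j>t_i\text{ for all }i\in\B\big)\ge\tfrac12,
\qquad
\Prob(N_i>t_i)\le q\quad(i\in\B).
\end{equation}
A \emph{tape} is a string of $n_*$ observations. Consider the following laws of a tape:
\[
P:=P_j^{\otimes n_*},\qquad Q_i:=P_i^{\otimes t_i}\otimes P_j^{\otimes(n_*-t_i)}.
\]
The nonempty sets $\B_s:=\{i\in\B:t_i=2^s\}$ are called \emph{scales}. Put $\eta:=q^{100}/4$ and $r:=\lceil50\log(1/\eta)\rceil$. A \emph{disguise} is a probability vector $\pi$ on $\B$ that gives equal mass to all the scales it charges and satisfies
\begin{equation}\label{eq:disguise}
\Big\|\sum_i\pi_iQ_i^{\otimes r}-P^{\otimes r}\Big\|\le\eta .
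\end{equation}

\begin{lemma}\label{lem:pair}
If \eqref{eq:H} holds and $q\le1/20$, then $t_ih_{ij}\ge1/50$ for all $i\in\B$.
\end{lemma}

\begin{lemma}\label{lem:dual}
If no disguise exists, there is a test with $\Prob_j(\tau=\infty)\ge1/2$ and $\E_i\tau\le C_qt_i$ for all $i\in\B$, where $C_q$ depends only on $q$.
\end{lemma}

\begin{lemma}\label{lem:path}
If $q$ is a sufficiently small universal constant and \eqref{eq:H} holds, then no disguise exists.
\end{lemma}

These are proved in Appendices \ref{app:pair}--\ref{app:path}, and Theorem \ref{thm:test} is deduced in Appendix \ref{app:test}. The resulting constant is very large, and we have not tried to optimize it.

\subsection{Optimal regret with a unique best arm}

\begin{theorem}\label{thm:unique}
Suppose type $1$ is the unique best type. Let $\Delta_{\min}=\min_{i\ge2}\Delta_i$ and $\bar\Delta=k^{-1}\sum_i\Delta_i$. For every $T$,
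\[
c\min\{V,T\Delta_{\min}\}\le R_T^*\le\min\{V,T\bar\Delta\}.
\]
In particular, $cV\le R_T^*\le V$ whenever $T\ge V/\Delta_{\min}$.
\end{theorem}

\begin{proof}
The upper bounds come from Lemma \ref{lem:restart} and from uniformly random play. For the lower bound, let $C\ge1$ be the constant of Theorem \ref{thm:test}. Suppose a strategy has $R:=\sum_i\Delta_ia_i<T\Delta_{\min}/(2C)$. Then $\sum_{i\ge2}a_i<T/(2C)$, so $a_1\ge T/2$ and $CTa_i/a_1\le2Ca_i<T$ for $i\ge2$. Theorem \ref{thm:test} gives a test with
\begin{equation}\label{eq:half}
\Prob_1(\tau=\infty)\ge\tfrac12,\qquad\sum_{i\ge2}\Delta_i\E_i\tau\le2CR .
\end{equation}
Hence $V\le4CR$.
\end{proof}

For the symmetric bandit with rewards $\pm1$ and means $\pm\epsilon$, let $\tau$ be the first time the rewards sum to $-1$. Then $\E_2\tau=1/\epsilon$ and $\Prob_1(\tau=\infty)=2\epsilon/(1+\epsilon)$. Thus $V\le1+1/\epsilon$, in agreement with the large gap value $1/\epsilon$ found in \cite{KK}.

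No formula built from the gaps and the divergences between the best arm and each competitor can replace $V$. To see this, take Gaussian observations with identity covariance in $\mathbb R^{k+1}$, with basis $e_0,\dots,e_k$, and let coordinate $0$ be the reward. Let $0<\epsilon\le1$ and $\Delta=\epsilon/k$. Type $1$ has mean zero, and type $i\ge2$ has mean
\[
-\Delta e_0+\epsilon e_i\quad\text{(list A)},
\qquad
-\Delta e_0+\epsilon(e_1+e_i)/\sqrt2\quad\text{(list B)}.
\]
Each pair $(P_1,P_i)$ is the same in both lists, up to a rotation. In list B, a sequential likelihood ratio test on coordinate $1$ gives $R_T^*\le V\le C/\epsilon$. In list A, take $n=\lfloor(\log k)/(2\epsilon^2)\rfloor$. The $\chi^2$ divergence of the uniform mixture of $P_2^{\otimes n},\dots,P_k^{\otimes n}$ from $P_1^{\otimes n}$ is
\[
e^{n\Delta^2}\Big(1+\frac{e^{n\epsilon^2}-1}{k-1}\Big)-1,
\]
which tends to zero as $k\to\infty$. A test as in \eqref{eq:half} therefore has $\Prob_i(\tau>n)\ge1/3$ on average over $i\ge2$. Hence $R_T^*\ge c(\log k)/\epsilon$ for large $k$ and $T$.

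\subsection{Arbitrary lists and horizons}
Call type $i$ \emph{near-optimal} if $\Delta_i\le W_T/T$. Let $m$ be the least number of groups into which the near-optimal types can be divided so that $\|P_i^{\otimes T}-P_l^{\otimes T}\|\le1/4$ within each group. The following is proved in Appendix \ref{app:all}.

\begin{theorem}\label{thm:all}
For every list and every $T$,
\[
\frac{c\,W_T}{\min\{m,\log^2k\}}\le R_T^*\le2W_T .
\]
\end{theorem}

Table \ref{tab:summary} collects the regret bounds.

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|}
\hline
\emph{Setting}&\emph{Lower bound}&\emph{Upper bound}\\ \hline
Unique best arm, $T\ge V/\Delta_{\min}$&$cV$&$V$\\
Unique best arm, any $T$&$c\min\{V,T\Delta_{\min}\}$&$\min\{V,T\bar\Delta\}$\\
Any list, any $T$&$cW_T/\min\{m,\log^2k\}$&$2W_T$\\ \hline
\end{tabular}
\medskip
\caption{Bounds on $R_T^*$ for arbitrary distributions.}\label{tab:summary}
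\end{table}

\subsection{Locating an arm}
The reduction also applies to pure exploration, as shown in Appendix \ref{app:ident}.

\begin{corollary}\label{cor:ident}
Suppose that, under a uniform labeling, a procedure stops almost surely, names the arm of type $j$ with probability at least $2/3$, and takes $a_i$ samples of type $i$ in expectation. Then some test has $\Prob_j(\tau=\infty)\ge1/2$ and $\E_i\tau\le Ca_i$ for all $i\ne j$.

Conversely, a test with $\Prob_j(\tau=\infty)\ge1/2$ and $\E_i\tau<\infty$ for all $i\neq j$ yields such a procedure with $a_i\le2\E_i\tau$ for all $i\ne j$.
\end{corollary}

\section{Relationship to existing results}\label{sec:existing}

The exact solutions in \cite{Feldman,Rodman,KK} concern lists with two distinct distributions, and they are more precise than our results there. Lai and Robbins \cite{LR1,LR2} used sequential tests to obtain bounded regret from partial knowledge of the arms. Bubeck, Perchet and Rigollet \cite{BPR} identify the exact dependence of this regret on the parameters as a problem left open by that work. They prove a lower bound of order $1/\Delta$ for two Gaussian arms, and upper bounds for $k$ sub-Gaussian arms. Bubeck and Liu \cite{BL} improved the upper bound to $\sum_{i\ge2}\big(\Delta_i+(80+\log(\Delta_i/\Delta_{\min}))/\Delta_i\big)$. Their player needs only the best mean and $\Delta_{\min}$, whereas ours knows the list. In the latter setting, Theorem \ref{thm:unique} gives the order of the optimal bounded regret for all distributions. We are not aware of an earlier result of this generality.

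Lower bounds for a fixed list are usually obtained by exchanging two arms; see \cite{GMS,SJR}. In particular, the idea that two tapes can be exchanged unnoticed until one of them has been read far enough is taken from the simulator argument of Simchowitz, Jamieson and Recht \cite{SJR}. Lemma \ref{lem:pair} is a bound of that kind. Lists A and B show that such pairwise bounds can miss a factor $\log k$.

The closest predecessor of our reduction is due to Chen, Li and Qiao \cite{CLQ}. They embed a one-armed Gaussian problem into best-arm identification and obtain a lower bound on some sublist of the given list. The resolutions of the gap-entropy conjecture by Aronow, Kallus and Lopatto \cite{AKL} and by Yao, Zhao and Zhou \cite{YZZ} obtain the bound on the original instance. That conjecture concerns Gaussian arms and algorithms that are correct on all Gaussian instances. Corollary \ref{cor:ident} allows arbitrary distributions, and it requires correctness only on the relabelings of one list.

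Restart strategies are familiar from bandits with infinitely many arms \cite{BCZHS}. If the types of the arms were drawn independently from the list, the number of pulls of each arm would itself be a randomized stopping time for that arm. The bound $\sum_i\Delta_ia_i\ge W_T$ would then be immediate. Our lower bounds say that drawing the types without replacement does not help the player much. For nonsequential problems, comparisons of this kind go back to Hannan and Robbins \cite{HR}; see Han and Niles-Weed \cite{HN} for recent results.

Two tools in the appendices are classical: the minimax duality between tests and mixtures \cite{Kraft}, and the second moment bound in Lemma \ref{lem:cover}, which is a form of Wyner's soft covering argument \cite{Wyner}.

\section{Conclusion}\label{sec:conclusion}

When the arms are known up to their labels and the best arm is unique, a problem with $k!$ hypotheses reduces, at the price of a universal constant, to optimal stopping for one arm. The reduction holds separately for the pulls of each inferior arm. Methods that work in low dimension, including the PDE methods of \cite{KK}, can therefore be aimed at the one-armed problem without losing the order of the regret. The main remaining question is whether $R_T^*\ge cW_T$ also holds when there are many distinguishable near-optimal arms.

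\appendix

\section{Proof of Lemma \ref{lem:pair}}\label{app:pair}

In Appendices \ref{app:pair}--\ref{app:path} we rename type $j$ as $0$ and call it the \emph{target}. Each arm holds a tape, and its $n$th pull reveals the $n$th entry. The player's choices are determined by these tapes and her random seed.

Fix $i\in\B$. Let $E_0$ be the event that the target is the first of the types $0,i$ to receive a $(t_i+1)$st pull. Define $E_i$ in the same way for type $i$. By \eqref{eq:H}, $\Prob(E_0)+\Prob(E_i)\ge1/2$ and $\Prob(E_i)\le q$.

These events depend on the two tapes only through their first $t_i$ entries. If both prefixes had law $P_i^{\otimes t_i}$, the events would be equally likely, since $\sigma$ is uniform. With $d=\|P_0^{\otimes t_i}-P_i^{\otimes t_i}\|$, this gives
\[
\tfrac12-2q\le\Prob(E_0)-\Prob(E_i)\le2d .
\]
So $d\ge1/5$. The lemma follows from the standard inequality $d^2\le1-e^{-2t_ih_{i0}}\le2t_ih_{i0}$. \qed

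\section{Proof of Lemma \ref{lem:dual}}\label{app:dual}

A \emph{batch} for the scale $\B_s$ consists of $r2^s$ observations. A \emph{rule} is a function $\phi$ of finitely many observations with values in $[0,1]$; it fires with probability $\phi$. Its \emph{level} is $\E_0\phi$, and its \emph{power} for $\B_s$ is $\min_{i\in\B_s}\E_i\phi$. For rules on one batch, the vectors $(\E_i\phi)_i$ form a compact convex set, so the minimax theorem applies to them.

\subsection{One scale}
No probability vector supported on $\B_s$ is a disguise. By the minimax theorem, some rule on one batch has $\E_i\phi\ge\E_0\phi+\eta$ for all $i\in\B_s$. Average it over independent batches and apply Hoeffding's inequality. For any $\alpha>0$, this gives a rule with power at least $3/4$ and level at most $\alpha$. The number of batches depends only on $\eta$ and $\alpha$.

\subsection{Many scales}
We need the levels to decay across the scales. Let $\theta=\eta/2$, and let $\delta_s$ be the least level of a rule on one batch with power at least $\theta$ for $\B_s$. We claim that
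\begin{equation}\label{eq:rank}
\#\{s:\delta_s>\delta\}<\frac6{\theta^2\delta}\qquad\text{for every }\delta>0 .
\end{equation}

Suppose $\delta_s>\delta$. By the minimax theorem, there is a probability vector $\pi^s$ on $\B_s$ such that $\sum_i\pi^s_i\E_i\phi\le\theta$ for every rule of level at most $\delta$. Let $g_s$ be the density of a batch under this mixture, and $g$ its density under the target. The event $\{g_s>g/\delta\}$ has level at most $\delta$. Therefore
\[
L_s:=\frac{g_s}{g}\,\one\{g_s\le g/\delta\}
\]
satisfies $1-\theta\le\E_0L_s\le1$ and $\operatorname{Var}_0L_s\le1/\delta$. It is a symmetric function of its arguments.

Write $r$ tapes as the rows of an array, and regard $L_s$ as a function of the first $2^s$ columns. Take two such scales $s<s'$, and divide the first $2^{s'}$ columns into $2^{s'-s}$ equal blocks. Under $P^{\otimes r}$, the conditional expectations of $L_{s'}-\E_0L_{s'}$ given the individual blocks are projections onto mutually orthogonal subspaces. By symmetry they have equal variances, so each has variance at most $2^{s-s'}/\delta$. Since $L_s$ depends only on the first block,
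\[
|\operatorname{Cov}_0(L_s,L_{s'})|\le2^{-|s-s'|/2}/\delta .
\]

Suppose $M\ge1$ scales have $\delta_s>\delta$. Let $L$ and $\pi$ be the averages of the corresponding $L_s$ and $\pi^s$. Since $\sum_{d\in\mathbb Z}2^{-|d|/2}<6$, we have $\operatorname{Var}_0L\le6/(M\delta)$. The measure $\sum_i\pi_iQ_i^{\otimes r}$ dominates $L\cdot P^{\otimes r}$, so
\[
\Big\|\sum_i\pi_iQ_i^{\otimes r}-P^{\otimes r}\Big\|
\le\E_0(1-L)^+\le\theta+\sqrt{6/(M\delta)} .
\]
If $M\ge6/(\theta^2\delta)$, then $\pi$ is a disguise. This proves \eqref{eq:rank}.

\subsection{Construction of the test}
List the scales in decreasing order of $\delta_s$. By \eqref{eq:rank}, the $u$th has $\delta_s\le6/(\theta^2u)$. Apply its optimal rule to $\lceil2/\theta\rceil$ batches, and fire if any application fires. The resulting rule has power at least $1-e^{-2}>3/4$ and level at most $18/(\theta^3u)$.

Taking the better of our two rules, the $u$th scale has a rule with power at least $3/4$ and level
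\[
\gamma_u\le\min\{\alpha,18/(\theta^3u)\}.
\]
Since $\gamma_u^2\le\alpha^{1/2}(18/\theta^3)^{3/2}u^{-3/2}$, we can choose $\alpha$, depending only on $q$, so that $\sum_u\gamma_u^2\le1/64$. The rule for $\B_s$ then uses at most $C_q2^s$ observations.

For each scale, apply its rule to successive disjoint segments of the observations. The scale raises an alarm at the first $n\ge1$ for which at least $2n$ of the first $4n$ applications have fired. All scales read the same observations, and $\tau$ is the time of the first alarm. Then
\[
\Prob_0(\tau<\infty)\le\sum_u\sum_{n\ge1}(16\gamma_u^2)^n\le32\sum_u\gamma_u^2\le\tfrac12 .
\]
For $i\in\B_s$, the probability that this scale has raised no alarm after $4n$ applications is at most $e^{-n/2}$, by Hoeffding's inequality. Hence $\E_i\tau\le C_qt_i$, after enlarging $C_q$. \qed

\section{Proof of Lemma \ref{lem:path}}\label{app:path}

Suppose that \eqref{eq:H} holds and that $\pi$ is a disguise. From now on $i$ ranges over the support of $\pi$. We construct two events whose probabilities add up to at least $10^{-11}$, and then show that each has probability $O(q^{1/8})$. In this appendix, the constants in $O(\cdot)$ are numerical and do not depend on $q$.

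\subsection{Consequences of the disguise}
Let $M$ be the number of scales charged by $\pi$, and let $\zeta=\max_i\pi_i$. By Lemma \ref{lem:pair}, the likelihood ratio test between $Q_i^{\otimes r}$ and $P^{\otimes r}$ has both error probabilities at most $e^{-r/50}\le\eta$. Applying \eqref{eq:disguise} to that test gives $\pi_i(1-\eta)\le2\eta$. Each charged scale has mass $1/M$, so
\begin{equation}\label{eq:zeta}
\zeta\le\min\{q^{100},1/M\}.
\end{equation}

Put $Q=\sum_i\pi_iQ_i$, $\ell_i=dQ_i/dQ$, and $\pi(i\mid x)=\pi_i\ell_i(x)$. By \eqref{eq:disguise}, $\|Q-P\|\le\eta$, and
\begin{equation}\label{eq:copies}
\Big\|\sum_i\pi_iQ_i^{\otimes n}-Q^{\otimes n}\Big\|\le41\eta\le q^{20}\qquad(n\le40).
\end{equation}
Let $s(i)=\log_2t_i$ and $\Lambda_s(x,x')=M\sum_{i\in\B_s}\pi_i\ell_i(x)\ell_i(x')$. If $I\sim\pi$, and $x,x'$ are independent with law $Q_I$ given $I$, then
\begin{equation}\label{eq:LR}
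\Prob\big(\ell_I(x)>\pi_I^{-1/20}/q\big)\le2q,
\qquad
\Prob\big(\Lambda_{s(I)}(x,x')>M^{1/20}/q\big)\le2q .
\end{equation}
To prove the first bound, let $A_i=\{\ell_i>\pi_i^{-1/20}/q\}$. Markov's inequality gives $Q(A_i)\le q\pi_i^{1/20}$. Apply Jensen's inequality, and then \eqref{eq:copies} to the union of the sets $A_i^{20}$:
\[
\Big(\sum_i\pi_iQ_i(A_i)\Big)^{20}\le\sum_i\pi_iQ_i(A_i)^{20}\le\sum_iQ(A_i)^{20}+q^{20}\le2q^{20}.
\]
For the second bound, argue in the same way with twenty pairs of tapes and the $M$ sets $\{\Lambda_s>M^{1/20}/q\}$. Each of these has $Q^{\otimes2}$-measure at most $qM^{-1/20}$.

Define the \emph{class} $b(i)\in\{0,1,2,\dots\}$ of a type by
\[
\zeta^{2^{b(i)+1}}<\pi_i\le\zeta^{2^{b(i)}} .
\]
A type is \emph{light} if $b(i)\ge3$, that is, if $\pi_i\le\zeta^8$. Otherwise it is \emph{heavy}. A \emph{cell} is the set of types with a given scale and a given class.

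\subsection{Configurations and swaps}
From now on, give the target's tape the law $Q$ instead of $P$. This changes each probability in \eqref{eq:H} by at most $\eta$.

A \emph{configuration} $\xi$ consists of the following independent objects:
\begin{itemize}
\item the labeling $\sigma$, the player's seed, and the target's tape $y_0\sim Q$;
\item for each $i$, a tape $y_i\sim Q_i$ and a string $z_i\sim P_i^{\otimes(n_*-t_i)}$;
\item the tapes of all remaining types.
\end{itemize}
The arm of type $i$ holds the first $t_i$ entries of $y_i$, followed by $z_i$. It therefore has the correct law. A configuration determines the whole game. Let $F(\xi,i)$ be the indicator that $N_i>t_i$ in this game. Then
\begin{equation}\label{eq:rare}
\E F(\xi,i)\le q+\eta\qquad\text{for every fixed }i .
\end{equation}

An \emph{edge} is a pair $(\xi,i)$. Under the \emph{edge law}, $\xi$ is a random configuration and $i$ is drawn from $\pi(\cdot\mid y_0)$. We use two kinds of moves on edges.
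\begin{itemize}
\item A \emph{swap} keeps $i$, exchanges $y_0$ with $y_i$, and exchanges $\sigma(0)$ with $\sigma(i)$. Under the edge law, given $i$, the two tapes are independent with law $Q_i$. So the swap is an involution that preserves the edge law.
\item A \emph{redraw} keeps $\xi$ and draws a new type from $\pi(\cdot\mid y_0)$. It may be free, or conditioned to stay in the current scale, or conditioned to stay in the current cell. Each version is reversible for the edge law.
\end{itemize}

Let $\beta(\xi,i)$ be the first round in which one of the arms $\sigma(0),\sigma(i)$ is chosen for the $(t_i+1)$st time, with $\beta=\infty$ if there is none. If $\beta<\infty$, call the edge \emph{target-first} or \emph{rival-first} according as this arm is $\sigma(0)$ or $\sigma(i)$.

A swap leaves unchanged the first $t_i$ entries held by these two arms, and all entries held by the other arms. Hence \emph{the player makes the same choices before and after the swap, up to and including round $\beta$}. The swap therefore preserves $\beta$, and it exchanges target-first with rival-first edges. By \eqref{eq:H},
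\begin{equation}\label{eq:rival}
\Prob(\text{the edge is rival-first})\ge\tfrac12\big(\tfrac12-\eta\big)\ge\tfrac15 .
\end{equation}

\subsection{Chains that the player does not notice}
Start from the edge law and make six moves:
\begin{multline}\label{eq:chain}
(\xi_3,I_4)\xrightarrow{\text{cell}}(\xi_3,I_3)\xrightarrow{\text{swap}}(\xi_2,I_3)\xrightarrow{\text{scale}}(\xi_2,I_2)\\
\xrightarrow{\text{swap}}(\xi_1,I_2)\xrightarrow{\text{free}}(\xi_1,I_1)\xrightarrow{\text{swap}}(\xi_0,I_1).
\end{multline}
Every edge in this chain has the edge law.

Consider one of the redraws, from $(\xi,I)$ to $(\xi,I')$. For any statistic $\psi$ of an edge, and any event $A$ determined before the redraw,
\begin{equation}\label{eq:sibling}
\Prob\big(A,\ \psi(\xi,I')\ge\psi(\xi,I)\big)\ge\tfrac12\Prob(A)^2 .
\end{equation}
Indeed, $I$ and $I'$ are i.i.d.\ given $\xi$ and the set in which the redraw takes place. So $U:=\Prob(\psi(\xi,I')\ge\psi(\xi,I)\mid\xi,I)$ satisfies $\Prob(U\le u)\le u$. The left side of \eqref{eq:sibling} equals $\E[U\one_A]$, which is at least $\int_0^{\Prob(A)}u\,du$.

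Let $\mathcal S$ (the short chain) be the event that $(\xi_1,I_2)$ is rival-first, $I_2$ is heavy, and $\beta(\xi_1,I_1)\ge\beta(\xi_1,I_2)$. Let $\mathcal L$ (the long chain) be the event that
\begin{enumerate}
\item $(\xi_3,I_4)$ is rival-first and $I_4$ is light;
\item $(\xi_3,I_3)$ is rival-first and $\beta(\xi_3,I_3)\ge\beta(\xi_3,I_4)$;
\item $(\xi_2,I_2)$ is target-first and $b(I_2)\ge b(I_3)$;
\item $\beta(\xi_1,I_1)\ge\beta(\xi_1,I_2)$.
\end{enumerate}

By \eqref{eq:rival}, either the heavy or the light rival-first edges have probability at least $1/10$. In the first case, \eqref{eq:sibling} with $\psi=\beta$ gives $\Prob(\mathcal S)\ge1/200$. In the second case, start from (1) and apply \eqref{eq:sibling} three times. For (2), let $\psi=\beta$ on rival-first edges and $\psi=0$ elsewhere. Condition (2) makes $(\xi_2,I_3)$ target-first. For (3), let $\psi=1+b(i)$ on target-first edges and $\psi=0$ elsewhere. For (4), let $\psi=\beta$. In both cases,
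\begin{equation}\label{eq:lower}
\Prob(\mathcal S)+\Prob(\mathcal L)\ge10^{-11}.
\end{equation}

On $\mathcal L$, the edges $(\xi_2,I_3)$ and $(\xi_2,I_2)$ are both target-first and have the same threshold. They therefore have the same $\beta$. So each of the three swapped edges has $\beta\ge\beta(\xi_3,I_4)$, and the player makes the same choices in $\xi_3,\dots,\xi_0$ through that round. If the four types are distinct, no swap moves type $I_4$. The same reasoning applies to the single swap of $\mathcal S$. Thus
\begin{equation}\label{eq:flag}
\begin{aligned}
F(\xi_0,I_4)&=1&&\text{on }\mathcal L\cap\{I_1,\dots,I_4\text{ distinct}\},\\
F(\xi_0,I_2)&=1&&\text{on }\mathcal S\cap\{I_1\ne I_2\}.
\end{aligned}
\end{equation}
Also, $\mathcal L$ implies the event $\mathcal H:=\{b(I_2)\ge b(I_4)\ge3\}$.

\subsection{The reversed chain}
By reversibility, we may generate \eqref{eq:chain} from right to left. Until a type is repeated, each swap then makes the target's tape a coordinate of $\xi_0$ that has not yet been examined. We therefore introduce the \emph{fresh chain}
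\begin{align*}
x_0&\sim Q,&I_1&\sim\pi(\cdot\mid x_0),\\
x_1&\sim Q_{I_1},&I_2&\sim\pi(\cdot\mid x_1),\\
x_2&\sim Q_{I_2},&I_3&\sim\pi(\cdot\mid x_2)\text{ conditioned on the scale of }I_2,\\
x_3&\sim Q_{I_3},&I_4&\sim\pi(\cdot\mid x_3)\text{ conditioned on the cell of }I_3.
\end{align*}
In this chain, each pair $(I_l,x_{l-1})$ and each pair $(I_l,x_l)$ has the law $\pi_iQ_i(dx)$.

Let $\xi^0$ be a configuration with $y_0=x_0$ whose other coordinates are independent of the fresh chain. For $l=1,2,3$, obtain $\xi^l$ from $\xi^0$ by overwriting $y_{I_l}$ with $x_l$, then $y_{I_{l-1}}$ with $x_{l-1}$, and so on down to $y_{I_1}$. On the event that the types are distinct, $(\xi^3,I_1,\dots,I_4)$ has the same law as $(\xi_0,I_1,\dots,I_4)$ in \eqref{eq:chain}. Likewise, $(\xi^1,I_1,I_2)$ has the law of $(\xi_0,I_1,I_2)$. The types in the two chains also agree in law up to and including the first repetition. By \eqref{eq:flag},
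\begin{equation}\label{eq:reduce}
\begin{aligned}
\Prob(\mathcal S)&\le\Prob(\mathcal R)+\E\big[F(\xi^1,I_2)\one\{I_2\text{ heavy}\}\big],\\
\Prob(\mathcal L)&\le\Prob(\mathcal R)+\E\big[F(\xi^3,I_4)\one_{\mathcal H}\big].
\end{aligned}
\end{equation}
Here $\mathcal R$ is the event that either $I_2=I_1$, or $I_3$ is light and the four types are not distinct. The right sides of \eqref{eq:reduce}, and everything below, refer to the fresh chain.

The next lemma removes one overwriting at a time.

\begin{lemma}\label{lem:cover}
Let $y=(y_i)$ have independent coordinates $y_i\sim Q_i$. Independently of $y$, draw $I\sim\alpha$, then $x\sim Q_I$, then a type $J\sim\kappa(\cdot\mid I,x)$. Let $\bar\kappa$ be the law of $J$, and let $y'$ be $y$ with $y_I$ overwritten by $x$. For every function $G$ with values in $[0,1]$,
\[
\E\big[G(y',J)\one\{\alpha(I)\kappa(J\mid I,x)\le\bar\kappa(J)\}\big]\le\sqrt{2\,\E G(y,J)} .
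\]
\end{lemma}

\begin{proof}
For $\bar\kappa(j)>0$, put $w_{ij}=\alpha(i)\kappa(j\mid i,y_i)/\bar\kappa(j)$ and $Z_j=\sum_iw_{ij}\one\{w_{ij}\le1\}$. Given $I=i$, the pair $(y',x)$ has the law of $(y,y_i)$. So the left side equals $\sum_j\bar\kappa(j)\E[Z_jG(y,j)]$. Each $Z_j$ is a sum of independent terms in $[0,1]$ and has mean at most $1$. Hence $\E Z_j^2\le2$. Now apply the Cauchy--Schwarz inequality and $G^2\le G$.
\end{proof}

In our applications, $G$ is averaged over the labeling, the seed and the other independent parts of the configuration.

\subsection{Typical behavior of the fresh chain}
For $l=0,\dots,3$, let $\kappa_l$ be the conditional law of $I_4$ given the chain up to and including $x_l$. Let $\kappa'$ be the conditional law of $I_2$ given $x_0$. For $l=1,\dots,4$, let $\alpha_l$ be the conditional probability, given the chain up to $x_{l-1}$, of the value that $I_l$ takes. Write $s=s(I_2)$, and let $\Gamma$ and $b$ be the common cell and class of $I_3$ and $I_4$.

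We claim that the following all hold on an event $\mathcal T$ of probability $1-O(q)$:
\begin{itemize}
\item[(a)] $\ell_{I_l}(x_{l-1})\le\pi_{I_l}^{-1/20}/q$ for $l=1,\dots,4$;
\item[(b)] $\pi(\B_s\mid x_2)\ge q/M$ and $\pi(\Gamma\mid x_3)\ge q\pi(\Gamma)$;
\item[(c)] $\kappa_l(I_4)\ge q\pi_{I_4}$ for $l=0,1,2$, $\ \kappa_3(I_4)\ge q\kappa_2(I_4)$, and $\kappa'(I_2)\ge q\pi_{I_2}$;
\item[(d)] $\pi(\Gamma)\ge q2^{-b}/M$;
\item[(e)] $\kappa_1(I_4)\le M^{1/20}\pi_{I_4}/q^3$.
\end{itemize}

Part (a) follows from \eqref{eq:LR}. For (b) and (c), suppose a discrete variable $X$ has conditional law $\nu$ given some information, and $\nu'$ is a probability vector determined by that information. Summing over the values of $X$ gives $\Prob(\nu(X)<q\nu'(X))\le q$. Each inequality in (b) and (c) is an instance of this. The cells that violate (d) have total mass at most $M\sum_{b\ge0}q2^{-b}/M=2q$.

For (e), the joint law of $x_1$ and $(s,x_2)$ has density
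\[
D=\frac{\Lambda_s(x_1,x_2)}{M\pi(\B_s\mid x_2)}
\]
with respect to the product of their laws. By \eqref{eq:LR} and (b), $D\le M^{1/20}/q^2$ except with probability $3q$. The type $I_4$ is generated from $(s,x_2)$ alone. So $D$ is also the density of the joint law of $x_1$ and $(s,x_2,I_4)$ with respect to the product of their laws. The vector $\kappa_1$ depends only on $x_1$. Under the product law, $\kappa_1(I_4)/\pi_{I_4}$ therefore has mean $1$, and it exceeds $M^{1/20}/q^3$ with probability at most $q^3M^{-1/20}$. Hence (e) fails with probability at most $4q$.

We now work on $\mathcal T$. By (a) and \eqref{eq:zeta},
\begin{equation}\label{eq:a12}
\alpha_1,\alpha_2\le\zeta^{0.95}/q\le q .
\end{equation}
With (c), (e) and $M\le1/\zeta$, this gives
\begin{equation}\label{eq:G1}
\alpha_1\kappa_1(I_4)\le\zeta^{0.9}q^{-4}\pi_{I_4}\le q\pi_{I_4}\le\kappa_0(I_4).
\end{equation}
If $I_2$ is heavy, then $\ell_{I_2}(x_1)\le\zeta^{-0.4}/q$, and so
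\begin{equation}\label{eq:Gshort}
\alpha_1\pi(I_2\mid x_1)\le\zeta^{0.55}q^{-2}\pi_{I_2}\le q\pi_{I_2}\le\kappa'(I_2).
\end{equation}

Suppose next that $b\ge3$, and put $v=\zeta^{2^b}$. Then $\pi_{I_3}$ and $\pi_{I_4}$ lie in $(v^2,v]$. By \eqref{eq:zeta}, $1/q\le v^{-1/800}$ and $M\le v^{-1/8}$. Also $2^b\le v^{-1/8}$, because $\zeta\le2^{-8}$. From (a), (b) and (d),
\begin{equation}\label{eq:a34}
\begin{gathered}
\frac{\kappa_3(I_4)}{\pi_{I_4}}=\frac{\ell_{I_4}(x_3)}{\pi(\Gamma\mid x_3)}\le\frac{v^{-0.1}M2^b}{q^3}\le v^{-0.4},\\
\alpha_3=\frac{\pi_{I_3}\ell_{I_3}(x_2)}{\pi(\B_s\mid x_2)}\le\frac{v^{0.95}M}{q^2}\le v^{0.8},
\qquad
\alpha_4=\kappa_3(I_4)\le v^{0.6}.
\end{gathered}
\end{equation}
On $\mathcal H$ we also have $\pi_{I_2}\le v$, so $\alpha_2\le v^{0.95}/q\le v^{0.8}$. Using (c), we conclude that on $\mathcal T\cap\mathcal H$,
\begin{equation}\label{eq:G23}
\alpha_l\kappa_l(I_4)\le v^{0.4}\pi_{I_4}/q\le q\pi_{I_4}\le\kappa_{l-1}(I_4)\qquad(l=2,3).
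\end{equation}

\subsection{The contradiction}
For each $l$, the probability that $I_l$ repeats an earlier type while $\alpha_l\le q$ is at most $3q$. By \eqref{eq:a12} and \eqref{eq:a34}, it follows that $\Prob(\mathcal R)=O(q)$.

By \eqref{eq:copies}, the law of $(x_0,x_1)$ is within $q^{20}$ of $Q\otimes Q$. The types $I_2,I_3,I_4$ are generated from $x_1$ alone. So the laws of $(x_0,I_2)$ and $(x_0,I_4)$ are within $q^{20}$ of $Q\otimes\pi$. By \eqref{eq:rare},
\begin{equation}\label{eq:base}
\E F(\xi^0,I_2)\le3q,\qquad\E F(\xi^0,I_4)\le3q .
\end{equation}

For the short chain, condition on $x_0$ and apply Lemma \ref{lem:cover} with $(I,x,J)=(I_1,x_1,I_2)$. By \eqref{eq:Gshort}, \eqref{eq:base} and Jensen's inequality,
\[
\E\big[F(\xi^1,I_2)\one\{I_2\text{ heavy}\}\big]\le\Prob(\mathcal T^c)+\sqrt{6q}.
\]

For the long chain, put
\[
m_l=\E\big[F(\xi^l,I_4)\one_{\mathcal H}\big]\quad(l=2,3),
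\qquad
m_l=\E F(\xi^l,I_4)\quad(l=0,1).
\]
For $l=1,2,3$, condition on the chain up to $x_{l-1}$ and apply Lemma \ref{lem:cover} with $(I,x,J)=(I_l,x_l,I_4)$. Then $\kappa=\kappa_l$ and $\bar\kappa=\kappa_{l-1}$. The function $G$ performs the overwritings numbered $l-1,\dots,1$, which are fixed by the conditioning, and then evaluates $F$. For $l=3$ it also includes the factor $\one_{\mathcal H}$, which is then a function of $I_4$. By \eqref{eq:G1}, \eqref{eq:G23} and Jensen's inequality,
\[
m_l\le\Prob(\mathcal T^c)+\sqrt{2m_{l-1}}\qquad(l=1,2,3).
\]
Since $m_0\le3q$, we get $m_3=O(q^{1/8})$. By \eqref{eq:reduce}, $\Prob(\mathcal S)+\Prob(\mathcal L)=O(q^{1/8})$. For a sufficiently small universal $q$, this contradicts \eqref{eq:lower}. \qed

\section{Proof of Theorem \ref{thm:test}}\label{app:test}

Fix $q\le1/20$ as in Lemma \ref{lem:path}. Run the given strategy $n=\lceil4T/a_j\rceil\le5T/a_j$ times in succession. Each run uses fresh observations, fresh randomness, and a fresh uniform shuffle of the names of the arms. The vectors of pulls by type in these runs are i.i.d.

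Let $N_i$ now denote the totals, and put $x=na_j/T\ge4$. Then $\E N_j=xT$ and $\operatorname{Var}N_j\le nTa_j=xT^2$. By Chebyshev's inequality,
\[
\Prob(N_j\le T)\le\frac{x}{(x-1)^2}<\frac12 .
\]
For $i\ne j$, the first of the types $i,j$ to be pulled is equally likely to be either one. So $na_i\ge\Prob(N_i\ge1)\ge1/4$. Let $t_i$ be the least power of two that is at least $na_i/q$. Then
\[
1\le t_i\le\frac{10}q\,T\,\frac{a_i}{a_j},\qquad\Prob(N_i>t_i)\le q .
\]
Thus \eqref{eq:H} holds for $\B=\{i\ne j:t_i\le T\}$. Lemmas \ref{lem:dual} and \ref{lem:path} give a test with $\Prob_j(\tau=\infty)\ge1/2$ and $\E_i\tau\le Ct_i$ on $\B$. (If $\B$ is empty, take $\tau=\infty$.) For any other $i\ne j$ we have $T<t_i$, and the case $i=j$ is trivial. This proves the theorem. \qed

Using Lemma \ref{lem:pair} in the last step instead, we also obtain
\begin{equation}\label{eq:pairwise}
\min\{T,1+1/h_{ij}\}\le CT\,\frac{a_i}{a_j}\qquad\text{for all }i,j .
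\end{equation}

\section{Proof of Theorem \ref{thm:all}}\label{app:all}

The upper bound is in Lemma \ref{lem:restart}. Fix a strategy and put $R=\sum_i\Delta_ia_i$. We show that $W_T\le CmR$ and that $W_T\le CR\log^2k$.

For the first bound we may assume $R<W_T/2$. The near-optimal types then receive at least $T/2$ pulls in expectation. So one of the $m$ groups, of size $d$ say, contains a type $j$ with $a_j\ge T/(2md)$. Take the test of Theorem \ref{thm:test} for this $j$, and let $\tau'=\min(\tau,T)$. Every type $l$ in the group has $\Prob_l(\tau'=T)\ge1/4$. Therefore
\[
\sum_l\E_l\tau'\ge dT/4,\qquad\sum_i\Delta_i\E_i\tau'\le2CmdR .
\]
By \eqref{eq:W}, $W_T\le8CmR$.

For the second bound, number the types so that $a_1\ge\dots\ge a_k$. Since $\sum_ia_i=T$, some $d$ satisfies $da_d\ge T/(1+\log k)$. Say that type $j$ is refuted at time $n$ if, for some $i$, the observations $X_1,\dots,X_n$ satisfy
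\[
\prod_{l\le n}f_i(X_l)>2k\prod_{l\le n}f_j(X_l).
\]
Let $\tau$ be the first time by which all the types $j\le d$ have been refuted. The maximal inequality for nonnegative supermartingales and a union bound give $\Prob_j(\tau=\infty)\ge1/2$ for $j\le d$. Markov's inequality for the square root of the likelihood ratio gives
\[
\Prob_i(\tau>n)\le\sqrt{2k}\sum_{j\le d}e^{-nh_{ij}}\qquad(n\ge1).
\]
Hence $\E_i\tau\le C(\log k)\max_{j\le d}(1+1/h_{ij})$. By \eqref{eq:pairwise}, $\tau'=\min(\tau,T)$ satisfies $\E_i\tau'\le C(\log k)Ta_i/a_d$ for all $i$. Since $\sum_l\E_l\tau'\ge dT/2$,
\[
W_T\le\frac{C(\log k)\,TR}{da_d}\le CR\log^2k .
\]
This proves the theorem. \qed

\section{Proof of Corollary \ref{cor:ident}}\label{app:ident}

Fix $i\ne j$. On the event that neither type $i$ nor type $j$ is sampled, the procedure names their two arms equally often. It names the arm of type $i$ with probability at most $1/3$. So it samples one of the two types with probability at least $1/3$, and by symmetry $a_i\ge1/6$.

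Repeat the procedure $n$ times with fresh shuffles, where $n$ is a universal constant large enough that the most frequent answer is correct with probability at least $1-q/2$. Afterwards, keep pulling the arm so named. Let $\B=\{i\ne j:a_i<\infty\}$, and let $t_i$ be the least power of two that is at least $2na_i/q$. Then $t_i\le Ca_i$, and Markov's inequality gives $\Prob(N_i>t_i)\le q$. If we end the game at a sufficiently large horizon, \eqref{eq:H} holds. Lemmas \ref{lem:dual} and \ref{lem:path} give the required test.

For the converse, run the restart player and name the first arm whose episode reaches $n$ pulls. The expected number of episodes is at most $2k$, so type $i\ne j$ is pulled at most $2\E_i\tau$ times in expectation. The error probability is at most $2\sum_{i\ne j}\E_i\tau/n$, which is below $1/3$ for large $n$. \qed

\begin{thebibliography}{BCZHS97}

\bibitem[AKL26]{AKL} P. M. Aronow, N. Kallus, and P. Lopatto, \emph{A positive resolution of the gap-entropy conjecture}, arXiv:2609.10529, 2026.

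\bibitem[BCZHS97]{BCZHS} D. A. Berry, R. W. Chen, A. Zame, D. C. Heath, and L. A. Shepp, \emph{Bandit problems with infinitely many arms}, Ann. Statist. \textbf{25} (1997), 2103--2116.

\bibitem[BJK56]{BJK} R. N. Bradt, S. M. Johnson, and S. Karlin, \emph{On sequential designs for maximizing the sum of $n$ observations}, Ann. Math. Statist. \textbf{27} (1956), 1060--1074.

\bibitem[BL13]{BL} S. Bubeck and C.-Y. Liu, \emph{Prior-free and prior-dependent regret bounds for Thompson Sampling}, arXiv:1304.5758, 2013.

\bibitem[BPR13]{BPR} S. Bubeck, V. Perchet, and P. Rigollet, \emph{Bounded regret in stochastic multi-armed bandits}, arXiv:1302.1611, 2013.

\bibitem[CLQ17]{CLQ} L. Chen, J. Li, and M. Qiao, \emph{Towards instance optimal bounds for best arm identification}, Conference on Learning Theory, 2017; arXiv:1608.06031.

\bibitem[Fel62]{Feldman} D. Feldman, \emph{Contributions to the ``two-armed bandit'' problem}, Ann. Math. Statist. \textbf{33} (1962), 847--856.

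\bibitem[GMS19]{GMS} A. Garivier, P. M\'enard, and G. Stoltz, \emph{Explore first, exploit next: the true shape of regret in bandit problems}, Math. Oper. Res. \textbf{44} (2019); arXiv:1602.07182.

\bibitem[Git79]{Gittins} J. C. Gittins, \emph{Bandit processes and dynamic allocation indices}, J. Roy. Statist. Soc. Ser. B \textbf{41} (1979), 148--177.

\bibitem[HN24]{HN} Y. Han and J. Niles-Weed, \emph{Approximate independence of permutation mixtures}, preprint, 2024.

\bibitem[HR55]{HR} J. F. Hannan and H. Robbins, \emph{Asymptotic solutions of the compound decision problem for two completely specified distributions}, Ann. Math. Statist. \textbf{26} (1955), 37--51.

\bibitem[KK22]{KK} V. A. Kobzar and R. V. Kohn, \emph{A PDE-based analysis of the symmetric two-armed Bernoulli bandit}, arXiv:2202.05767, 2022.

\bibitem[Kra55]{Kraft} C. Kraft, \emph{Some conditions for consistency and uniform consistency of statistical procedures}, Univ. California Publ. Statist. \textbf{2} (1955).

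\bibitem[LR84a]{LR1} T. L. Lai and H. Robbins, \emph{Optimal sequential sampling from two populations}, Proc. Natl. Acad. Sci. USA \textbf{81} (1984), 1284--1286.

\bibitem[LR84b]{LR2} T. L. Lai and H. Robbins, \emph{Asymptotically optimal allocation of treatments in sequential experiments}, Design of Experiments: Ranking and Selection (T. J. Santner and A. C. Tamhane, eds.), 1984, 127--142.

\bibitem[Rod78]{Rodman} L. Rodman, \emph{On the many-armed bandit problem}, Ann. Probab. \textbf{6} (1978), 491--498.

\bibitem[SJR17]{SJR} M. Simchowitz, K. Jamieson, and B. Recht, \emph{The simulator: understanding adaptive sampling in the moderate-confidence regime}, Conference on Learning Theory, 2017.

\bibitem[Wyn75]{Wyner} A. D. Wyner, \emph{The common information of two dependent random variables}, IEEE Trans. Inform. Theory \textbf{21} (1975), 163--179.

\bibitem[YZZ26]{YZZ} J. Yao, J. Zhao, and X. Zhou, \emph{Gap entropy and almost instance-wise optimal best-arm identification}, arXiv:2609.13703, 2026.

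\end{thebibliography}

\end{document}
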